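# A Tight Center Count for the Pointwise Pruning of k-means Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boosting analysis of weighted clustering by Nock and Nielsen compares, on each point, the loss of one clustering with a weighted average of the losses of earlier ones. We determine how many centers such a comparison costs, for the squared Euclidean loss, worst-case ensembles of $k$-clusterings and unrestricted dimension. Suppose that every point must get at most $\rho$ times its average loss, and that the final centers are selected among those of the ensemble. Then $\Theta(k\ln k)$ centers are necessary and sufficient for each fixed $1<\rho<3$, and $\Theta(k)$ for each fixed $\rho>3$. When the final centers may be placed anywhere, $k\ln k/(\ln\ln k)^{O(1)}$ of them remain necessary for each fixed $1<\rho<2$. It also follows that $\varepsilon$-nets for Hamming balls can require $\Omega(\varepsilon^{-1}\ln\varepsilon^{-1})$ points, even when the radii may be enlarged by any fixed factor below 3.

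**Keywords:** Clustering algorithms, Boosting, Lower bounds, Nets with margin.

## 1 Introduction

Boosting turns a guarantee that holds on average, for every weighting of the data, into a guarantee that holds on each point [1]. Nock and Nielsen [2] carried this idea over to clustering. Under sign and monotonicity conditions on the run, their Lemma 3.8 bounds the fraction of points $x$ for which
$$L_{T+1}(x)\ \ge\ \sum_{t=0}^T\alpha_tL_t(x) \tag{1.1}$$
by a product of normalization coefficients, which they expect to vanish exponentially. Here $L_t$ is the loss of the $t^{th}$ clustering and $\boldsymbol\alpha$ is a distribution.

A boosted classifier grows with the number of rounds, whereas the left-hand side of (1.1) still has $k$ centers. We ask how many centers one clustering needs in order to compete with the right-hand side, even up to a factor $\rho$. The answer limits what can be promised by any reweighting scheme.

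The closest earlier results come from rounding. Harris *et al.* [3] replace a random $k$-clustering of a metric space by $3k$ centers, within three times each expected distance. This gives $\rho=9$ in our setting. For factors near 1, the relevant objects are $\varepsilon$-nets [4] *with margin*, which only have to meet an enlargement of each heavy ball. Bourneuf, Charbit and Thomassé [5], and Alon, Hanneke, Moran and Waknine [6], prove dimension-free bounds for them with a logarithmic overhead. The latter authors point out that a factor $\ln(1/\varepsilon)$ separates their upper and lower bounds for Hamming balls. Without a margin, the logarithm is known to be needed for boxes [7], and for lines in the plane by a recent theorem of Hoshen and Samotij [8]. These two results give no constant gap between the distances of incident and non-incident pairs.

We show that the logarithm survives the margin. When centers are selected from the ensemble, we obtain the exact order of their number for every fixed $\rho>1$ other than 3. When they are free and $1<\rho<2$, we obtain it up to a power of $\ln\ln k$. The main construction is a system of points and lines made of polynomials over a finite field. Each line holds a fixed power of the number of points, yet incidence is expressed by squared distances 1 versus almost 3.

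Several ingredients have precedents. Passing to a random part of an incidence structure follows Balogh and Solymosi [9]. The ratio 3 is that of the set-inclusion instances of [10]. Algebraic codes are used to create distance gaps in [11], and our second construction is a variant of the short code [12]. We also use the entropy method of Kozma and Samotij [13] and the Markov type inequality of Ball [14].

Section 2 fixes the notation. Section 3 states the results and proves the upper bounds. Section 4 builds the hard ensembles, and Section 5 lists what remains open.

## 2 Definitions and Preliminaries

Let $S\subset\mathbb R^d$ have $m$ points. A *clustering* is a finite set $C\subset\mathbb R^d$ of centers, and its loss on $x$ is $L_C(x)=\min_{c\in C}\|x-c\|^2$. We write $B(x,R)$ for a closed ball.

**Definition 2.1.** *A $k$-ensemble consists of nonempty clusterings $C_0,\dots,C_T$, each with at most $k$ centers, and positive coefficients $\alpha_t$ of sum 1. Its average loss is $\overline L(x)=\sum_t\alpha_tL_{C_t}(x)$. Its pool is $\bigcup_tC_t$.*

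**Definition 2.2.** *$N_\rho(k,\eta)$ is the least $N$ such that, for every $d$, every $S$ and every $k$-ensemble, some subset $C$ of the pool with $|C|\le N$ satisfies*
$$|\{x\in S: L_C(x)>\rho\,\overline L(x)\}|\ \le\ \eta m .$$
*$N^*_\rho(k,\eta)$ is defined in the same way, with $C$ an arbitrary subset of $\mathbb R^d$.*

Throughout, $k\ge2$ and $0\le\eta\le1/2$, with $\ln(1/0)=\infty$. Implicit constants depend only on $\rho$. Taking for $S=C_0$ a set of $k$ points, with $T=0$, gives
$$N_\rho(k,\eta)\ \ge\ N^*_\rho(k,\eta)\ \ge\ k/2 . \tag{2.2}$$

We need two algebraic facts. Let $q$ be a prime and $K$ a finite extension of $\mathbb F_q$. The $i^{th}$ *moment* of a function $g:K\to K$ is $\sum_bg(b)b^i$, with $0^0=1$.

**(F1)** If the first nonzero moment of $g$ has order $i$, then $|\operatorname{supp}g|\ge i+1$. This follows from the invertibility of Vandermonde matrices.

**(F2)** (Serre [15].) A nonzero homogeneous polynomial of degree $i$, $1\le i<q$, in $h$ variables over $\mathbb F_q$ is nonzero on a fraction at least
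$$\pi_i=\Big(1-\frac1q\Big)\Big(1-\frac{i-1}q\Big)$$
of $\mathbb F_q^h$. Expanding in a basis of $K$ over $\mathbb F_q$ extends this to coefficients in $K$.

## 3 Pruning an Ensemble

**3.1 Main Results.** The first theorem covers centers selected from the pool.

**Theorem 3.1.** *For each fixed $\rho$,*
$$N_\rho(k,\eta)=\begin{cases}\Theta\big(k\min\{\ln k,\ \ln(1/\eta)\}\big)&\text{if }1<\rho<3,\\ \Theta(k)&\text{if }\rho>3.\end{cases}$$

The second says that moving the centers saves little below $\rho=2$.

**Theorem 3.2.** *For each fixed $1<\rho<2$ there is a constant $q$ such that, for $k\ge16$,*
$$N^*_\rho(k,\eta)=\Omega\Big(k\min\Big\{\frac{\ln k}{(\ln\ln k)^q},\ \ln\frac1\eta\Big\}\Big).$$

The ensembles behind both superlinear lower bounds satisfy $\overline L\le1$ on $S$, and the points they count have $L_C>\rho$. Hence, for *every* weighting of $S$, some $C_t$ has weighted loss at most 1. Such an ensemble is a weak clusterer that succeeds whatever weights it receives. The bounds therefore apply to every scheme that combines its answers, with any number of rounds. We do not claim that these ensembles are trajectories of the particular update rule of [2].

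For the upper bounds, fix a small $\epsilon\in(0,1]$ and put
$$R(x)^2=(1+\epsilon)\overline L(x),\qquad\theta=\epsilon/(1+\epsilon).$$
Markov's inequality gives
$$\forall x\in S,\qquad\sum_{t:\ C_t\cap B(x,R(x))\ne\emptyset}\alpha_t\ \ge\ \theta . \tag{3.3}$$

**3.2 Pruning by Sampling.** This subsection adapts the usual perceptron and double sampling arguments (compare [4, 5, 6]) to balls of unequal radii.

**Lemma 3.1.** *Every finite $P\subset\mathbb R^d$ has a family of at most $(2|P|+1)^{4/\epsilon^2+3}$ subsets with the following property. For each ball $B(x,R)$ meeting $P$, some member $A$ satisfies*
$$P\cap B(x,R)\ \subseteq\ A\ \subseteq\ B(x,\sqrt{1+4\epsilon}\,R).$$

*Proof.* Take a point of $P\cap B(x,R)$ as the origin, and let $P'=P\cap B(0,2R)$. Start from $y=0$. While some $c\in P'$ has $|\langle x-y,c\rangle|>\epsilon R^2$, add $\pm\epsilon c/4$ to $y$, with the sign of this inner product. Each step lowers $\|x-y\|^2$ by more than $\epsilon^2R^2/4$, so there are at most $4/\epsilon^2$ steps.

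At the end, $f(c)=\|c\|^2-2\langle y,c\rangle$ is within $2\epsilon R^2$ of $\|x-c\|^2-\|x\|^2$ on $P'$. Thus
$$A=\{c\in P':f(c)\le(1+2\epsilon)R^2-\|x\|^2\}$$
has the required property. There are at most $|P|$ choices for the origin, then $|P|$ for $P'$, then $(2|P|+1)^{4/\epsilon^2}$ for $y$, and finally $|P|$ for the nonempty sublevel set $A$. □

**Lemma 3.2.** *If $\rho>1$, then $N_\rho(k,\eta)=O(k\min\{\ln k,\ln(1/\eta)\})$.*

*Proof.* Choose $\epsilon$ with $(1+\epsilon)(1+4\epsilon)\le\rho$. Let $C$ be the union of $J$ clusterings drawn independently from $\boldsymbol\alpha$. By (3.3), the expected fraction of points with $L_C>\rho\overline L$ is at most $e^{-\theta J}$. This proves the bound $O(k\ln(1/\eta))$.

Now let $\theta J\ge8$, and suppose that $C$ misses $B(x,\sqrt{1+4\epsilon}\,R(x))$ for some $x\in S$. Draw $J$ more clusterings. By Chebyshev's inequality, with probability at least $1/2$, at least $\theta J/2$ of them meet $B(x,R(x))$.

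Apply Lemma 3.1 to the union of all $2J$ clusterings. In the event just described, some member $A$ meets none of the first $J$ clusterings and at least $\theta J/2$ of the others. Swap the $j^{th}$ clusterings of the two samples independently at random. This preserves the distribution and the family. For a fixed $A$, the event then has probability at most $2^{-\theta J/2}$.

The probability that $C$ fails on some point is therefore at most
$$2(4Jk+1)^{4/\epsilon^2+3}\,2^{-\theta J/2},$$
which is less than 1 for some $J=O(\ln k)$. □

**3.3 Pruning above $\rho=3$.** Points with $\overline L(x)=0$ belong to $C_0$, which we keep. We may thus assume that $R(x)>0$ on $S$.

A *slot* is a pair $(t,c)$ with $c\in C_t$, and its mass is $\alpha_t$. The total mass is at most $k$. A point $x$ *uses* $(t,c)$ if $c$ is its nearest center in $C_t$ (with ties broken arbitrarily) and $\|x-c\|\le R(x)$. By (3.3), the slots used by $x$ have mass at least $\theta$. Let $\nu_x$ be the law of the center of one of these slots, drawn proportionally to mass, and define
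$$\Delta(x,y)=\mathbb E_{c\sim\nu_y}\|x-c\|^2 .$$

```
Algorithm 1: Prune(S, ensemble, ε)
    Initialization: I ← ∅;
    for x ∈ S, by nondecreasing R(x), do
        if Δ(x,y) > (3+3ε) R(x)² for all y ∈ I, then add x to I;
    Output: C_0 and, for each y ∈ I, the centers given by Lemma 3.3.
```

The first lemma is a form of the classical sampling bound for a mean [16].

**Lemma 3.3.** *For each $y$, there is a set $A$ of at most $J=\lceil\epsilon^{-2}\rceil$ pool centers such that $L_A(x)\le(1+\epsilon)\Delta(x,y)$ for all $x$.*

*Proof.* Let $\nu_y$ have mean $\bar c$ and variance $v$, so that $\Delta(x,y)=\|x-\bar c\|^2+v$. Draw $c_1,\dots,c_J$ independently from $\nu_y$, and let $\hat c$ be their mean. For all $x$,
$$\frac1J\sum_j\|x-c_j\|^2\le(1+\epsilon)\|x-\bar c\|^2+\Big[\frac{\|\hat c-\bar c\|^2}\epsilon+\frac1J\sum_j\|c_j-\bar c\|^2\Big].$$
The bracket does not depend on $x$, and its expectation is $(1+1/(\epsilon J))v\le(1+\epsilon)v$. □

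Algorithm 1 bounds $\Delta(x,y)$ from below only when $y$ precedes $x$. The next lemma removes this asymmetry.

**Lemma 3.4.** *For every integer $b\ge2$ there is $b_0=b_0(b,\epsilon)$ with the following property. The points of $I$ using a given slot have radii within a factor 3 of each other. They can be partitioned into fewer than $b_0$ singletons and some blocks of size $b$, in which any two distinct points satisfy*
$$\Delta(x,y)>(3+2\epsilon)R(x)^2 . \tag{3.4}$$

*Proof.* If $y$ precedes $x$ and both use the slot, then
$$\sqrt3\,R(x)<\sqrt{\Delta(x,y)}\le R(x)+2R(y).$$
Hence $R(x)/3\le R(y)\le R(x)$.

Put the origin at the center of the slot, and scale the largest radius to 1. Then $\Delta(x,y)/R(x)^2=\langle\mathbf u_x,\mathbf v_y\rangle$, where
$$\mathbf u_x=\frac{(\|x\|^2,\,-2x,\,1)}{R(x)^2},\qquad\mathbf v_y=\mathbb E_{c\sim\nu_y}(1,\,c,\,\|c\|^2).$$
We have $\|\mathbf u_x\|\le23$ and $\|\mathbf v_y\|\le5$.

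Color a pair blue if (3.4) holds in both orders, and red otherwise. Consider a red clique of $2^h$ points, numbered in their order of insertion. Then $\langle\mathbf u_i,\mathbf v_j\rangle>3+3\epsilon$ for $j<i$, and $\langle\mathbf u_i,\mathbf v_j\rangle\le3+2\epsilon$ for $j\ge i$.

Split a dyadic interval of indices into halves, and take for $i$ the first index of the second half. We see that the means of the $\mathbf v_j$ on the two halves are at distance more than $\epsilon/23$. By the parallelogram identity, the average squared norm of the dyadic means grows by at least $(\epsilon/46)^2$ from one level to the next. It never exceeds 25, so $h$ is bounded in terms of $\epsilon$.

Ramsey's theorem now gives $b_0$ such that any $b_0$ of the points contain a blue clique of size $b$. Remove such cliques as long as possible. □

**Lemma 3.5.** *If $\rho>3$, then $N_\rho(k,0)=O(k)$.*

*Proof.* Choose $\epsilon$ with $3(1+\epsilon)^3\le\rho$. Every $x$ has some $y\in I$, possibly itself, with $\Delta(x,y)\le(3+3\epsilon)R(x)^2$. By Lemma 3.3, the output has loss at most $\rho\overline L$ everywhere. It remains to bound $|I|$.

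Choose $b$ with $(1-9/b)(3+2\epsilon)\ge3+\epsilon$, and apply Lemma 3.4 to each slot. Form a bipartite graph between $I$ and all the parts obtained, singletons included. A part coming from the slot $(t,c)$ is placed at $c$, and is joined to each of its members $x$ by an edge of weight $\alpha_t/R(x)^2$.

Let $Y_0,Y_1,\dots$ be the positions of the stationary random walk on this graph. The walk is reversible, so
$$\mathbb E\|Y_3-Y_0\|^2\le3\,\mathbb E\|Y_1-Y_0\|^2 . \tag{3.5}$$
This is Ball's inequality [14], which follows from $1-z^3\le3(1-z)$ on the spectrum $[-1,1]$. By reversing paths, we see that (3.5) also holds conditionally on starting in $I$.

Multiply this conditional inequality by the total edge weight. Let $W$ be the sum of $\alpha_t$ over all edges, so that $W\ge\theta|I|$. The right-hand side is then at most $3W$.

For the left-hand side, consider a first step from $x$ to a block of size $b$. The second step reaches some $y\ne x$ with probability at least $1-9/b$. The third reaches a position with law $\nu_y$. By (3.4), this first edge contributes at least $(3+\epsilon)\alpha_t$. Edges to singletons account for at most $b_0k$ of $W$. Therefore
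$$(3+\epsilon)(W-b_0k)\le3W,$$
and $|I|\le W/\theta=O(k)$. □

For free centers, the classical bound on obtuse vectors explains why Theorem 3.2 stops at 2. Run Algorithm 1 with the test $\|x-y\|^2>(2+2\epsilon)R(x)^2$, and output $I\cup C_0$. For the points of $I$ using a slot $(t,c)$, the vectors $(x-c)/R(x)$ have norm at most 1 and pairwise inner products below $-\epsilon$. There are at most $1+1/\epsilon$ of them, so $\theta|I|\le(1+1/\epsilon)k$. Thus $N^*_\rho(k,0)=O(k)$ for $\rho>2$.

## 4 Ensembles that Resist Pruning

**4.1 General Scheme.** Data points will be the points of an incidence structure, and centers will be its lines.

**Definition 4.1.** *An $(r,n)$-system is a finite abelian group $G$ with $r\ge2$ subgroups of size $n\geq 2$, any two of which intersect in $\{0\}$. The cosets of these subgroups are its lines. We write $M=|G|/n$ for the number of lines in each direction. For a set $\mathcal F$ of lines, $X(\mathcal F)$ is the set of points lying on at least $r/4$ lines of $\mathcal F$.*

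Two distinct points share at most one line, and $M\ge n$.

Our two systems have a common form. Fix a prime $q\ge5$, a finite extension $K$ of $\mathbb F_q$ and a finite set $\Lambda$. An element of $G$ is a tuple $x=(x_0,\dots,x_{q-1})$ of polynomials over $K$, which can be evaluated on $\Lambda$. A direction is a polynomial $a$ whose values on $\Lambda$ *lie in $\mathbb F_q$*. Its subgroup $H_a$ consists of the elements of $G$ of the form
$$(\beta,\ \beta a,\ \dots,\ \beta a^{q-1}).$$

For $\lambda\in\Lambda$, let $\hat x_\lambda:K\to K$ be the unique function supported in $\mathbb F_q$ whose moments of orders $0,\dots,q-1$ are $x_0(\lambda),\dots,x_{q-1}(\lambda)$. It is linear in $x$. If $x\in H_a$, it is supported in $\{a(\lambda)\}$.

Take orthonormal vectors $\mathbf e_{\lambda,b,v}$ indexed by $\Lambda\times\mathbb F_q\times K$. To a point $x$ and a line $\ell=x+H_a$ we associate
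$$\phi(x)=\frac1{\sqrt{|\Lambda|}}\sum_\lambda\sum_{b\in\mathbb F_q}\mathbf e_{\lambda,b,\hat x_\lambda(b)},\qquad\mu_\ell=\frac1{\sqrt{|\Lambda|}}\sum_\lambda\sum_{b\in\mathbb F_q\setminus\{a(\lambda)\}}\mathbf e_{\lambda,b,\hat x_\lambda(b)} .$$
The vector $\mu_\ell$ does not depend on the choice of $x\in\ell$. With $z=y-x$ and $\lambda$ uniform in $\Lambda$, we have
$$\|\phi(y)-\phi(x)\|^2=2\,\mathbb E_\lambda|\operatorname{supp}\hat z_\lambda| , \tag{4.6}$$
$$\|\phi(y)-\mu_\ell\|^2=1+2\,\mathbb E_\lambda|\operatorname{supp}\hat z_\lambda\setminus\{a(\lambda)\}| . \tag{4.7}$$
The quantity (4.7) equals 1 for $y\in\ell$, and never exceeds $2q$. In both systems below, the polynomials are determined by their values on $\Lambda$, so $\phi$ is injective.

**4.2 A System for Selected Centers.** The tight bound rests on making $\ln|G|$ linear in $r$ while $n\ge2^r$.

**Lemma 4.1.** *For every $r\ge2$, there is an $(r,n)$-system of the above form with $n\ge2^r$ and $\ln|G|=O_q(r)$, such that*
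$$y\notin\ell\ \Longrightarrow\ \|\phi(y)-\mu_\ell\|^2\ge3-6/q .$$

*Proof.* Let $Q=q^{2j}$ with $j\ge2$, and $\Lambda=K=\mathbb F_Q$. For $u\in K$ and $v\in\mathbb F_{q^j}$, consider
$$a(\lambda)=\sum_{i=0}^{2j-1}(u\lambda)^{q^i}+\sum_{i=0}^{j-1}\big(v\lambda^{1+q^j}\big)^{q^i}.$$
For $\lambda\in K$ we have $\lambda^{1+q^j}\in\mathbb F_{q^j}$. Both sums are therefore traces down to $\mathbb F_q$. This gives $Q^{3/2}$ distinct polynomials with values in $\mathbb F_q$, each of degree at most $s=(Q+\sqrt Q)/q$.

Let $G$ consist of all tuples with $\deg x_i<Q/q^2+is$. Since $\sqrt Q\le Q/q^2$,
$$Q/q^2+is\ \le\ Q\,(i/q+2/q^2)\ \le\ Q\qquad(0\le i<q). \tag{4.8}$$
Each $H_a$ has size $n=Q^{Q/q^2}$, and $|G|\le Q^{qQ}=n^{q^3}$. Distinct subgroups intersect trivially, because $\beta a=\beta a'$ forces $\beta=0$.

Take the least $j\ge2$ for which $n\ge2^r$. Increasing $j$ by one multiplies $\ln n$ by at most $2q^2$, so $\ln|G|=O_q(r)$. Moreover $Q^{3/2}\ge\log_2n\ge r$, and we keep any $r$ of the directions.

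Now let $z\notin H_a$, and let $i\ge1$ be the least index with $z_i\ne az_{i-1}$. The polynomial $z_i-az_{i-1}$ has degree less than $Q/q^2+is$. By (4.8), it is nonzero on a fraction at least $1-i/q-2/q^2$ of $\Lambda$. For such a $\lambda$, put
$$g(b)=(b-a(\lambda))\,\hat z_\lambda(b).$$
For $1\le l<q$, the moment of order $l-1$ of $g$ is $z_l(\lambda)-a(\lambda)z_{l-1}(\lambda)$. Its first nonzero moment thus has order $i-1$. By (F1), its support $\operatorname{supp}\hat z_\lambda\setminus\{a(\lambda)\}$ has at least $i$ elements. The expectation in (4.7) is therefore at least
$$i\Big(1-\frac iq-\frac2{q^2}\Big)\ \ge\ \frac{i(q-i)}q-\frac2q\ \ge\ 1-\frac3q .\qquad\square$$

In words, a discrepancy in a high moment may be visible for only a few values of $\lambda$, but it then affects many coordinates for each of them.

We next keep a random half of the lines. The resulting lemma is of the same kind as the bound of [8] for planar lines. We prove the form that we need.

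**Lemma 4.2.** *Suppose that $r\ge10$ and $n\ge2^r$. Every $(r,n)$-system has a set $\mathcal F$ of lines such that each $\mathcal N\subseteq\mathcal F$ with $|\mathcal N|\le10^{-5}rM$ leaves more than $2^{-r-4}|G|$ points of $X(\mathcal F)$ uncovered.*

*Proof.* Put each line in $\mathcal F$ independently with probability $1/2$. Let $u=2^{-r}|G|$. Call a set $U\subseteq G$ *spread* if
$$|U|\ge u/2\qquad\text{and}\qquad\sum_\ell|U\cap\ell|^2\le48\,r|U|^2/M .$$

Let $U_0$ be the set of points lying on no line of $\mathcal F$. Then $\mathbb E|U_0|=u$, and
$$\mathbb E\sum_\ell|U_0\cap\ell|^2=rM\big(n2^{-r}+n(n-1)2^{1-2r}\big)\le3ru^2/M .$$
This also bounds the variance of $|U_0|$, because two non-collinear points belong to $U_0$ independently. Chebyshev's inequality gives $|U_0|\ge u/2$, except with probability at most $12r/M\le1/4$. Markov's inequality bounds the sum by $12ru^2/M$, except with probability at most $1/4$. Thus $U_0$ is spread with probability at least $1/2$.

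Now consider all sets $\mathcal N$ of at most $10^{-5}rM$ lines whose union avoids some spread set. For each, fix one such set $U_{\mathcal N}$ *before $\mathcal F$ is drawn*. The sum $\sum_{\ell\in\mathcal F}|U_{\mathcal N}\cap\ell|$ has mean $r|U_{\mathcal N}|/2$. By Hoeffding's inequality,
$$\sum_{\ell\in\mathcal F}|U_{\mathcal N}\cap\ell|>\frac{3r}8|U_{\mathcal N}| \tag{4.9}$$
except with probability at most $e^{-rM/1536}$. The number of sets $\mathcal N$ is at most $(10^5e)^{10^{-5}rM}\le e^{rM/7000}$. As $rM>10^4$, inequality (4.9) holds for all of them with probability greater than $1/2$.

Fix an $\mathcal F$ for which both events occur. Each $\mathcal N\subseteq\mathcal F$ of the allowed size avoids the spread set $U_0$, so $U_{\mathcal N}$ is defined. The left-hand side of (4.9) is at most $r|U_{\mathcal N}\cap X(\mathcal F)|+r|U_{\mathcal N}|/4$. Hence
$$|U_{\mathcal N}\cap X(\mathcal F)|>|U_{\mathcal N}|/8\ge u/16 .\qquad\square$$

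**4.3 A System for Free Centers.** Free centers raise two further difficulties. We must control every ball, and the lines outside $\mathcal F$ become available. The next two lemmas treat these in turn.

**Lemma 4.3.** *Let $r=q^h$ with $h\ge1$, and $n=r^{8r}$. There is an $(r,n)$-system of the above form with $\ln|G|=O_q(r(\ln r)^q)$ and the following property. If $0<\rho'<2-2/q$, the points that $\phi$ maps into any ball of radius $\sqrt{\rho'}$ are covered by at most $\kappa^2$ lines, where $\kappa=2/(2-2/q-\rho')$.*

*Proof.* Take $K=\mathbb F_n$ and $\Lambda=\mathbb F_q^h$. Let $x_i$ range over the homogeneous polynomials of degree $i$ in $h$ variables over $K$. The directions are the $r$ linear forms over $\mathbb F_q$. Their subgroups have size $n$ and intersect trivially, and $|G|\le n^{(h+1)^{q-1}}$.

Write $\omega(z)=\mathbb E_\lambda|\operatorname{supp}\hat z_\lambda|$. We claim that
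$$z\notin\textstyle\bigcup_aH_a\ \Longrightarrow\ \omega(z)\ge2-2/q . \tag{4.10}$$

If $z_0=0$, let $i$ be the least index with $z_i\ne0$. Then (F1) and (F2) give $\omega(z)\ge(i+1)\pi_i\ge2-2/q$.

If $z_0\ne0$, every $\hat z_\lambda$ is nonzero. Put $a=z_1/z_0$, a linear form over $K$. There are two cases.

- Suppose that $z_i\ne z_0a^i$ for some least $i$, necessarily at least 2. Subtract from $\hat z_\lambda$ a mass $z_0$ at $a(\lambda)$. For a fraction at least $\pi_i$ of the $\lambda$, the result has its first nonzero moment at order $i$, so that $|\operatorname{supp}\hat z_\lambda|\ge i$. Hence $\omega(z)\ge1+(i-1)\pi_i\ge1+(1-1/q)^2$.
- Otherwise, $a$ has a coefficient outside $\mathbb F_q$. The $\lambda$ with $a(\lambda)\in\mathbb F_q$ then form a proper subspace. Outside it, $\hat z_\lambda$ cannot be supported on a single point, and so $\omega(z)\ge2-1/q$.

This proves (4.10). By (4.6), non-collinear points are at squared distance at least $4-4/q$. If $J$ pairwise non-collinear points lie in the ball, summing their squared distances gives $J(J-1)(4-4/q)\le2J^2\rho'$. Thus $J\le\kappa$.

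If $u\in H_a$ and $v\in H_{a'}$ are nonzero and $a\ne a'$, then $\omega(u-v)\ge2-2/q>1$. Thus $u$ and $v$ are not collinear. It follows that at most $\kappa$ lines through a given point contain another point of the ball.

Take a maximal family of pairwise non-collinear points in the ball. Every other point of the ball is collinear with one of its members. At most $\kappa$ lines through each member therefore cover them all. □

The proof of the next lemma uses conditioning on a random set of variables to make the others almost independent, as in [13].

**Lemma 4.4.** *Suppose that $r\ge10$ and $n\ge r^{8r}$. Every $(r,n)$-system has a set $\mathcal F$ of at most $2M$ lines such that each set of at most $M/64$ lines, in $\mathcal F$ or not, leaves more than $8^{-r}|X(\mathcal F)|$ points of $X(\mathcal F)$ uncovered.*

*Proof.* Put each line in $\mathcal F$ independently with probability $1/r$. As a function of $\mathcal F$, choose a set $\mathcal N$ of at most $M/64$ lines that minimizes the number $U$ of uncovered points of $X=X(\mathcal F)$. Let $\xi_\ell=(F_\ell,N_\ell)$ be the pair of indicators of $\ell\in\mathcal F$ and $\ell\in\mathcal N$.

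Put $\sigma_0=r^{-4}$. Independently of $\mathcal F$, draw $\sigma$ uniformly in $[\sigma_0,2\sigma_0]$. Then draw a set $\mathcal R$ containing each line independently with probability $\sigma$, and a uniform point $x$. Let $\ell_1,\dots,\ell_r$ be the lines through $x$, in the order of their directions, and put $\mathcal R_x=\mathcal R\setminus\{\ell_1,\dots,\ell_r\}$. The *observation* is $(x,\mathcal R_x,\xi_{\mathcal R_x})$. Entropies $\mathrm H$ and mutual informations $\mathrm I$ are computed for fixed $x$ and $\mathcal R$.

*Step 1: given the observation, the $\xi_{\ell_i}$ are almost independent.* Fix a line $\ell$ of direction $i$, and put $\Phi(\sigma)=\mathbb E_{\mathcal R}\mathrm H(\xi_\ell\mid\xi_{\mathcal R\setminus\{\ell\}})$. Differentiating gives
$$-\Phi'(\sigma)=\sum_{\ell'\ne\ell}\mathbb E_{\mathcal R}\,\mathrm I(\xi_\ell;\xi_{\ell'}\mid\xi_{\mathcal R\setminus\{\ell,\ell'\}}).$$
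Keep only the terms $\ell'=\ell_j(x)$ with $x\in\ell$ and $j<i$. These lines are distinct. In each term, keep only the event that, among the other $r-2$ lines through $x$, the set $\mathcal R$ contains exactly $\ell_1,\dots,\ell_{j-1}$. This event has probability at least $\sigma_0^{r-2}$ and, given $\sigma$, is independent of $\mathcal R_x$. The chain rule yields
$$-\Phi'(\sigma)\ge\sigma_0^{r-2}\sum_{x\in\ell}\mathbb E_{\mathcal R}\,\mathrm I(\xi_{\ell_i};\xi_{\ell_1},\dots,\xi_{\ell_{i-1}}\mid\xi_{\mathcal R_x}).$$
The mean of the left-hand side over $\sigma$ is at most $(\ln4)/\sigma_0$. Averaging over $\ell$ and summing over $i$, we obtain
$$\mathbb E\sum_i\mathrm I(\xi_{\ell_i};\xi_{\ell_1},\dots,\xi_{\ell_{i-1}}\mid\xi_{\mathcal R_x})\le\frac{r\ln4}{n\sigma_0^{r-1}}\le r^{-4r}.$$
This quantity is the expected information divergence between the conditional law of $(\xi_{\ell_i})_i$ and the product of its marginals. By Pinsker's inequality, their expected total variation distance is at most $r^{-2r}$.

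*Step 2: many marginals are favorable.* Let $p_i$ and $p'_i$ be the probabilities of $\ell_i\in\mathcal F$ and $\ell_i\in\mathcal N$, given the observation. Since the $F_\ell$ are independent,
$$\sum_\ell\mathrm I(F_\ell;\xi_{\mathcal R})\le\mathrm H(\xi_{\mathcal R})\le|\mathcal R|\ln4 .$$
For a uniform index $i$, the line $\ell_i$ is uniform and independent of $\mathcal R$. As $\mathcal R_x\subseteq\mathcal R$, Pinsker's inequality gives $2\,\mathbb E(p_i-1/r)^2\le3\sigma_0$. The expected fraction of indices with $p_i<1/(2r)$ is thus at most $6/r^2\le1/16$. We also have $\mathbb E\sum_ip'_i=\mathbb E|\mathcal N|/M\le1/64$.

By Markov's inequality, with probability at least $1/2$, at most $r/4$ indices have $p_i<1/(2r)$ and also $\sum_ip'_i\le1/16$. In that case at most $r/4$ indices have $p'_i>1/(4r)$. At least $r/2$ indices then satisfy $p_i-p'_i\ge1/(4r)$.

*Step 3: conclusion.* Put $r'=\lceil r/4\rceil\le r/2$, and choose $r'$ of these indices. Consider the event that their lines are in $\mathcal F\setminus\mathcal N$ and that no other $\ell_i$ is in $\mathcal N$. Under the product of the marginals, it has probability at least $\frac{15}{16}(4r)^{-r'}$. It makes $x$ an uncovered point of $X$. Steps 1 and 2 therefore give
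$$\mathbb EU/|G|\ge\tfrac{15}{32}(4r)^{-r'}-r^{-2r}.$$
Moreover, $\mathbb E|X|/|G|\le2^rr^{-r'}$ by a union bound, and $\Pr[|\mathcal F|>2M]\le1/M\le r^{-2r}$ by Chebyshev's inequality. Hence
$$\mathbb E\Big[\frac{U-8^{-r}|X|}{|G|}-\mathbf 1_{|\mathcal F|>2M}\Big]\ge r^{-r'}\Big(\frac{15}{32}4^{-r'}-4^{-r}\Big)-2r^{-2r}\ge(4r)^{-r}-2r^{-2r}>0 .$$
Since $U\le|G|$, any $\mathcal F$ for which the bracket is positive has both required properties. □

**4.4 From Systems to Ensembles.** We can now assemble the bounds.

*Proof of Theorems 3.1 and 3.2.* Lemmas 3.2 and 3.5 give the upper bounds, and (2.2) gives the linear lower bound. Two lower bounds remain. In each case we choose a prime $q\ge5$ and $\epsilon\in(0,1]$, and write $\rho'=(1+\epsilon)\rho$.

- For selected centers and $1<\rho<3$, we require $\rho'<3-6/q$, and use Lemmas 4.1 and 4.2.
- For free centers and $1<\rho<2$, we require $\rho'<2-2/q$, and use Lemmas 4.3 and 4.4.

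For an admissible $r\ge10$, let $\mathcal F$ be the resulting set of lines. Put
$$S_0=\phi(X(\mathcal F)),\qquad k_0=\big\lceil4\ln(2q/\epsilon)\,|\mathcal F|/r\big\rceil .$$
The set $X(\mathcal F)$ is nonempty, so $|\mathcal F|\ge r/4$. It follows that $k_0=\Theta(|\mathcal F|/r)$ and $k_0=O(|G|)$.

The ensemble is the law of $\{\mu_{\ell_1},\dots,\mu_{\ell_{k_0}}\}$, where the lines are drawn independently and uniformly from $\mathcal F$. A point of $X(\mathcal F)$ lies on none of them with probability at most $\exp(-k_0r/(4|\mathcal F|))\le\epsilon/(2q)$. By (4.7),
$$\overline L\le1+\epsilon\quad\text{on }S_0 .$$

Suppose that $L_C\le\rho'$ on all but a fraction $8^{-r}$ of $S_0$. If $C$ is part of the pool, Lemma 4.1 says that each of its centers serves only the points of its own line. Since $2^{-r-4}\ge8^{-r}$, Lemma 4.2 gives $|C|>10^{-5}|\mathcal F|$. If $C$ is free, Lemma 4.3 replaces each center by at most $\kappa^2$ lines, and Lemma 4.4 gives $|C|>|\mathcal F|/(128\kappa^2)$. In both cases,
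$$|C|=\Omega(rk_0). \tag{4.11}$$

Now let $k$ and $\eta$ be given, and let $\tau$ be the minimum appearing in the theorem under consideration. If $\tau$ is below a suitable constant, (2.2) suffices. Otherwise, the bounds on $\ln|G|$ allow us to choose an admissible $r\ge10$ with
$$r=\Theta(\tau),\qquad k_0\le k,\qquad2\eta\le8^{-r}.$$

Let $S$ be the union of $\lfloor k/k_0\rfloor$ distant translates of $S_0$. Replace each clustering of the ensemble by the union of its corresponding translates. This is a $k$-ensemble. If the translates are far enough apart, any center is within $\sqrt{\rho'}$ of at most one of them, and a pool center can only serve its own.

Suppose that $L_C>\rho'$ on at most a fraction $\eta$ of $S$. Then at least half of the translates have at most a fraction $2\eta$ of such points. Applying (4.11) to each gives $|C|=\Omega(rk)=\Omega(k\tau)$. Since $\rho\overline L\le\rho'$, both theorems follow. Dividing squared distances by $1+\epsilon$ gives the normalization announced in Subsection 3.1. □

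After multiplication by $\sqrt{|\Lambda|}$, our vectors have coordinates in $\{0,1\}$, and their squared distances are Hamming distances. This settles the dependence on $\varepsilon$ of nets with a fixed margin. It does not address their joint dependence on $\varepsilon$ and a vanishing margin.

**Corollary 4.1.** *Fix $1<\rho<3$. For arbitrarily small $\varepsilon>0$, there are a subset $P$ of a Hamming cube and a radius $R$ with the following property. Any subset of $P$ that meets $B(x,\rho R)$ whenever $|P\cap B(x,R)|\ge\varepsilon|P|$ has size $\Omega(\varepsilon^{-1}\ln\varepsilon^{-1})$.*

*Proof.* Use Lemmas 4.1 and 4.2 with $3-6/q>\rho$. Let $P$ consist of the rescaled vectors $\mu_\ell$, $\ell\in\mathcal F$, which are distinct by Lemma 4.1. Put $R=|\Lambda|$ and $\varepsilon=r/(4|\mathcal F|)$.

The ball around each rescaled $\phi(x)$, $x\in X(\mathcal F)$, contains at least $\varepsilon|P|$ points of $P$. A subset as in the statement therefore covers $X(\mathcal F)$ by lines of $\mathcal F$. Its size exceeds $10^{-5}rM\ge10^{-5}r/(4\varepsilon)$.

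Since $\mathcal F$ itself is such a cover, $10^{-5}rM<|\mathcal F|\le rM$. Thus $1/\varepsilon=\Theta(M)$ tends to infinity with $r$, and $\ln(1/\varepsilon)=O(r)$. □

## 5 Conclusion

The comparison (1.1) has a price in centers that the number of rounds does not reveal. For worst-case ensembles and any fixed factor $1<\rho<3$, each constant-factor reduction of the fraction of badly served points costs order $k$ further centers from the pool. This continues until order $k\ln k$ centers serve every point. Above 3, order $k$ centers suffice.

For free centers and $1<\rho<2$, our bounds match when $\ln(1/\eta)\le\ln k/(\ln\ln k)^q$. At $\eta=0$ they differ by a power of $\ln\ln k$, and we have not closed this gap. The boundary values, $\rho=3$ for selected centers and $\rho=2$ for free ones, also remain open.

## References

[1] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, 1997.

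[2] R. Nock and F. Nielsen, "An abstract weighting framework for clustering algorithms," in *Proc. of the SIAM International Conference on Data Mining*, 2004.

[3] D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh, "Approximation algorithms for stochastic clustering," arXiv:1809.02271, 2018.

[4] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete and Computational Geometry*, vol. 2, 1987.

[5] R. Bourneuf, P. Charbit, and S. Thomassé, "A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number," arXiv:2504.02992, 2025.

[6] N. Alon, S. Hanneke, S. Moran, and T. Waknine, "Uniform convergence at optimal rate and scale," arXiv:2610.24336, 2026.

[7] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *Journal of the American Mathematical Society*, vol. 26, 2013.

[8] I. Hoshen and W. Samotij, "Optimal lower bounds for epsilon-nets for lines in the plane," arXiv:2608.11457, 2026.

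[9] J. Balogh and J. Solymosi, "On the number of points in general position in the plane," *Discrete Analysis*, 2018.

[10] V. Cohen-Addad, Karthik C. S., and E. Lee, "Johnson coverage hypothesis: inapproximability of k-means and k-median in $\ell_p$-metrics," in *Proc. of the ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[11] A. Rubinstein, "Hardness of approximate nearest neighbor search," in *Proc. of the ACM Symposium on Theory of Computing*, 2018.

[12] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer, "Making the long code shorter," *SIAM Journal on Computing*, vol. 44, 2015.

[13] G. Kozma and W. Samotij, "Lower tails via relative entropy," arXiv:2104.04850, 2021.

[14] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geometric and Functional Analysis*, vol. 2, 1992.

[15] J.-P. Serre, "Lettre à M. Tsfasman," *Astérisque*, vol. 198–200, 1991.

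[16] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," in *Proc. of the ACM Symposium on Computational Geometry*, 1994.
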